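# A Small HJB Residual Does Not Bound the Suboptimality of Sample-and-Hold Controllers, Even with Random Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller obtained from an approximate solution of the Hamilton-Jacobi-Bellman (HJB) equation is known to be nearly optimal if either the $L^\infty$ residual or the $W^{1,\infty}$ error is small. Both guarantees assume that the feedback is evaluated continuously. We show that the residual guarantee cannot be extended to sample-and-hold control, even with random sampling times.

We consider finite horizon problems with smooth control-affine dynamics, one bounded input, a nowhere vanishing input vector field and a quadratic input cost. Fix any joint law of a bounded initial state and sufficiently closely spaced sampling times. Then every smooth candidate value function can be modified, with an arbitrarily small uniform change in its residual, so that with probability arbitrarily close to one the sampled input stays arbitrarily close to any prescribed admissible constant. The modification depends on the law and may have very large derivatives. For deterministic sampling times, adding measurement noise does not help. In contrast, when the value function is $C^2$, the Sobolev guarantee survives sampling, and a residual guarantee is recovered by combining a randomly shifted clock with uniform measurement noise.

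## I. Introduction

Consider a continuous time Optimal Control Problem (OCP) on a finite horizon. Dynamic programming reduces it to the HJB equation, whose solution $V^*$ is the Value Function (VF). A numerical method returns only a candidate $J$, and a controller $\pi_J$ is found by minimizing the Hamiltonian with $\nabla_xJ$ in place of $\nabla_xV^*$. One then needs to know which measures of the accuracy of $J$ guarantee that $\pi_J$ performs well.

Jones and Peet [1] give two such measures. They bound the suboptimality of $\pi_J$ by the $L^\infty$ norm of the HJB residual, and bound that residual by $\|J-V^*\|_{W^{1,\infty}}$. The residual bound is especially attractive, since it can be evaluated without knowing $V^*$ and its constants do not depend on $J$. Liu [2] obtains verifiable residual bounds for infinite horizon problems. Kunisch and Vásquez-Varas [3] bound the closed-loop cost in $L^p$ norms over initial states. In all of these results the feedback is evaluated at every instant.

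A digital controller evaluates the feedback at finitely many times and holds the input in between. This model is also the basis of the theory of discontinuous feedback [4]. For a fixed smooth $J$, sampling with step $h$ adds at most $C_Jh$ to the residual bound, where $C_J$ involves second derivatives of $J$. We ask whether this dependence on $J$ can be removed: do a small residual and a small step suffice? In discrete time the Bellman residual does bound the loss [5], but that result concerns a policy which looks one step ahead, rather than $\pi_J$.

The closest earlier work we know is by Khanin, Khmelev and Sobolevskii [6]. For a quadratic Lagrangian with a potential that is bounded together with its gradient, they show that the endpoint velocity of a minimizer can grow logarithmically in the horizon. A residual acts as such a potential [1, Lemma 2], so their result suggests that the feedback error can be large near a given instant. However, for the problems considered here with $V^*\in C^2$, a small residual confines large feedback errors to a set of small space-time volume (Lemma 2). One might therefore expect random sampling times and a random initial state to miss that set.

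Our main result, Theorem 1, shows that this expectation is false for every smooth single-input control-affine problem with quadratic input cost and nowhere vanishing input field. For any law of a sufficiently fine clock and a bounded initial state, an arbitrarily small change in the residual can leave the sampled controller stuck near a prescribed input with high probability. The faulty controller uses tiny variations of its input to place the next sample inside the bad set, whenever that sample occurs. Theorem 2 gives a similar failure for deterministic clocks with measurement noise. Theorem 3 shows that, when $V^*\in C^2$, the two kinds of randomness together restore a guarantee.

The proof draws on several classical ideas:

- The bad set is a Nikodym set [7], built from "Venetian blinds" as in [8].
- The gradient is changed in many small steps, as in convex integration [9]. The steps follow a stopped random walk, as in Kahane's construction of singular measures [10].
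- Each step uses a small function with unit slope on a null set, as in [11].
- The final correction is a version of Alberti's Lusin theorem for gradients [12].

We prove the forms that we need.

**Notation:** We write $z=(t,x)$, $\mathbb T=\mathbb R/\mathbb Z$ and $\operatorname{sat}\sigma=\max\{-1,\min\{1,\sigma\}\}$. The ball of radius $R$ about $0\in\mathbb R^n$ is $B_R$, and $|S|$ is the Lebesgue measure of a set $S$. A function on $[0,T]\times\mathbb R^n$ is *smooth* if it is the restriction of a $C^\infty$ function on $\mathbb R^{1+n}$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$. A compact set $K\subset\mathbb R^d\times\mathbb T$ is *thin* if every section $\{Y:(z,Y)\in K\}$ has measure zero.

## II. Optimal Control Problems and Sampled Controllers

We study the OCP

$$
V^*(t_0,x_0):=\inf_u\int_{t_0}^T\Big(\ell(t,x(t))+\tfrac12u(t)^2\Big)dt+g(x(T)),\tag{1}
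$$

subject to $\dot x=a(t,x)+b(t,x)u$, $x(t_0)=x_0\in\mathbb R^n$ and $u(t)\in U:=[-1,1]$.

**Definition 1.** OCP (1) is *regular* if:

1. It is of class $L$ in the sense of [1, Definition 1]. In particular, $a,b,\ell,g$ are continuous, uniformly Lipschitz in $x$ and of at most linear growth.
2. The fields $a$ and $b$ are smooth, and $b$ vanishes nowhere.

The *loss* $L(u,x_0)$ is the cost of the input $u$ from $(0,x_0)$, minus $V^*(0,x_0)$. The Hamiltonian is $H(z,u,q)=\ell+\frac12u^2+q^\top(a+bu)$. A *candidate* is a smooth, globally Lipschitz function $J$ on $[0,T]\times\mathbb R^n$. Its controller and residual are given by

$$
\sigma_J:=b^\top\nabla_xJ,\qquad \pi_J:=\operatorname{sat}(-\sigma_J),\qquad E_J:=\partial_tJ+\min_{u\in U}H(z,u,\nabla_xJ).
$$

By [1, Proposition 1], the loss of $\pi_J$, applied continuously, is at most

$$
\delta(J):=2T\|E_J\|_\infty+2\|J(T,\cdot)-g\|_\infty .\tag{2}
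$$

**Definition 2.** A *clock* is a random finite sequence $0=t_0<t_1<\dots<t_N=T$, where $N$ may also be random. It has *mesh at most $h$* if almost surely all $t_{i+1}-t_i\le h$. Given a random initial state $x_0$ and measurement errors $\nu_i\in\mathbb R^n$, the *sampled input* of $J$ is

$$
u_J(t):=\pi_J\big(t_i,x(t_i)+\nu_i\big),\qquad t\in[t_i,t_{i+1}),
$$

where $x$ is the resulting trajectory. Measurements are *exact* if all $\nu_i=0$.

The joint law of the clock, initial state and errors is fixed before $J$ is chosen. Event-triggered sampling is thus excluded. No independence is assumed unless stated.

**Definition 3.** A candidate $J$ is an *$\varepsilon$-modification* of a candidate $J_0$ if $J-J_0$ has compact support in $\{t<T\}$, $\|J-J_0\|_\infty\le\varepsilon$ and $\|E_J-E_{J_0}\|_\infty\le\varepsilon$.

Such a modification satisfies $\delta(J)\le\delta(J_0)+2T\varepsilon$. To compare residuals, define for $v\in U$

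$$
D_v:=\partial_t+(a+bv)^\top\nabla_x,\qquad m_v(\sigma):=\tfrac12v^2+\sigma v-\min_{u\in U}\big(\tfrac12u^2+\sigma u\big).
$$

Then $m_v\ge0$, $m_v(-v)=0$ and $m_v'(\sigma)=v+\operatorname{sat}\sigma$, so $m_v$ is $2$-Lipschitz. Since $E_J=D_vJ+\ell+\frac12v^2-m_v(\sigma_J)$, we have

$$
E_J-E_{J_0}=D_v(J-J_0)-m_v(\sigma_J)+m_v(\sigma_{J_0}).\tag{3}
$$

## III. Failure of the Residual Bound Under Sampling

We first state the two negative results and postpone their proofs.

**Theorem 1.** *Let OCP (1) be regular and let $R>0$. There is $h_0>0$ with the following property. Fix any joint law of an initial state $x_0\in\bar B_R$ and a clock of mesh at most $h_0$, and suppose measurements are exact. Then for every candidate $J_0$, every $v\in U$ and every $\varepsilon>0$, there is an $\varepsilon$-modification $J$ of $J_0$ such that*

$$
\mathbb P\big(|u_J(t)-v|\le\varepsilon\ \text{ for all }t\in[0,T)\big)\ge1-\varepsilon .
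$$

**Theorem 2.** *Let OCP (1) be regular. Fix a deterministic clock and any joint law of $x_0,\nu_0,\dots,\nu_{N-1}$. Then for every candidate $J_0$, all $v_0,\dots,v_{N-1}\in U$ and every $\varepsilon>0$, there is an $\varepsilon$-modification $J$ of $J_0$ such that*

$$
\mathbb P\big(u_J=v_i\text{ on }[t_i,t_{i+1})\ \text{ for all }i<N\big)\ge1-\varepsilon .
$$

In both theorems $J$ is deterministic. It depends on the law, but not on the realization.

If $V^*$ is smooth, we may take $J_0=V^*$ in Theorem 1. The continuously applied controller then has loss at most $2T\varepsilon$ from every initial state. Yet as $\varepsilon\to0$, the expected sampled loss tends to that of the constant input $v$.

Our main tool moves a gradient a long way on a thin set while keeping it everywhere close to a given curve. In the applications, this curve consists of the gradient changes that leave the residual unchanged.

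**Lemma 1.** *Let $\Omega\subset\mathbb R^{1+n}$ be open. Let $A:\Omega\to\mathbb R$ and $F:\Omega\times(-\infty,1]\to\mathbb R$ be continuous with $F(z,0)=0$, and put*

$$\Lambda(z,\theta):=\big(\theta A(z),F(z,\theta)\big).$$

*Let $K\subset\Omega\times\mathbb T$ be thin, let $O_0\subset\Omega\times\mathbb T$ be an open neighborhood of $K$, and let $\eta\in(0,1)$. Then there are a smooth function $w(z,Y,s)$ with compact support in $O_0\times\mathbb T$, an open set $O\supset K$, and a closed set $S\subset\mathbb T$ with $|S|\ge1-\eta$, such that:*

*(i) at every point, $|(w_s,w_Y)-\Lambda(z,\theta)|\le\eta$ for some $\theta\le1$;*

*(ii) $|(w_s,w_Y)-\Lambda(z,1)|\le\eta$ on $O\times S$.*

*Proof.* We first claim that there are smooth functions $\phi(z,Y)$ of arbitrarily small supremum norm such that

$$
|\phi_Y|\le1\ \text{ everywhere},\qquad\phi_Y=1\ \text{ near }K.\tag{4}
$$

The measure of the $z$-section of the closed $l$-neighborhood of $K$ is upper semicontinuous in $z$ and decreases to $0$ as $l\downarrow0$. By Dini's argument, the convergence is uniform. So for any $\eta'<\frac12$ there is a cutoff $\chi$, equal to $1$ near $K$, with $\bar\chi(z):=\int_{\mathbb T}\chi\,dY\le\eta'$ for all $z$. The function $\phi:=\int_0^Y(\chi-\bar\chi)/(1-\bar\chi)$ is periodic in $Y$, satisfies (4), and is bounded by $2\eta'$. This proves the claim.

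Shrink $O_0$ so that it has compact closure in $\Omega\times\mathbb T$, and put $M:=5/\eta$. Only $\theta\in[-M,1]$ will be used. By uniform approximation, we may assume that $A$ and $F$ are smooth, still with $F(z,0)=0$, provided we prove (i) and (ii) with error $\eta/2$. Choose $\alpha\in(0,1)$ so that, on $O_0$, changing $\theta$ by at most $\alpha$ changes $\Lambda$ by at most $\eta/4$. Set

$$
\zeta(\theta):=\frac{\alpha(1-\theta)(\theta+M)}{(M+1)^2},\qquad\theta_0:=0,\qquad\theta_j(s):=\theta_{j-1}(s)+\zeta(\theta_{j-1}(s))\cos(2\pi k_js),
$$

with positive integers $k_j$ chosen below. Since $0\le\zeta(\theta)\le\min\{\alpha,1-\theta,\theta+M\}$, every $\theta_j$ takes values in $[-M,1]$ and $|\theta_j-\theta_{j-1}|\le\alpha$.

Given $O_{j-1}$, choose a cutoff $\chi_j$ supported in $O_{j-1}$ and equal to $1$ near $K$. With $F_j:=F(z,\theta_j(s))$ and $\phi_j$ as in (4), define

$$
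w_j:=\chi_j\Big[A\,\zeta(\theta_{j-1})\frac{\sin(2\pi k_js)}{2\pi k_j}+\phi_j\,(F_j-F_{j-1})\Big].
$$

Taking first $k_j$ large and then $\|\phi_j\|_\infty$ small gives

$$
\Big|(\partial_sw_j,\partial_Yw_j)-\chi_j\big(A(\theta_j-\theta_{j-1}),\ (\partial_Y\phi_j)(F_j-F_{j-1})\big)\Big|\le2^{-j}\eta/4.\tag{5}
$$

By the Riemann-Lebesgue lemma, the choice of $k_j$ can also ensure that

$$
\Big|\int_{\mathbb T}(\theta_j-\theta_{j-1})\Big|\le2^{-j},\qquad\int_{\mathbb T}\theta_j^2\ge\int_{\mathbb T}\theta_{j-1}^2+\frac12\int_{\mathbb T}\zeta(\theta_{j-1})^2-2^{-j}.\tag{6}
$$

Let $O_j\subset O_{j-1}$ be an open neighborhood of $K$ on which $\chi_j=\partial_Y\phi_j=1$. This completes the inductive step.

By (6), $\int(1-\theta_j)\le2$, so Markov's inequality gives $|\{\theta_j\le-M/2\}|\le4/M$. Also $\sum_j\int\zeta(\theta_j)^2<\infty$, while $\zeta$ has a positive lower bound on $[-M/2,1-\alpha]$. Hence for some index $j_*$, the set $S:=\{\theta_{j_*}\ge1-\alpha\}$ has measure at least $1-5/M=1-\eta$.

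Take $w:=\sum_{j\le j_*}w_j$ and $O:=O_{j_*}$. The errors in (5) sum to at most $\eta/4$. On $O_{j-1}\setminus O_j$, the main terms with index below $j$ telescope to $\Lambda(z,\theta_{j-1})$, the $j$th has norm at most $\eta/4$, and the later ones vanish. On $O$ the main terms telescope to $\Lambda(z,\theta_{j_*})$, which is within $\eta/4$ of $\Lambda(z,1)$ when $s\in S$. Outside $O_0$ we use $\theta=0$. This proves (i) and (ii). ∎

A single instant of time is thin. We can therefore prescribe the controller there, at most states.

**Proposition 1.** *Let OCP (1) be regular. Let $J_0$ be a candidate, $\tau\in[0,T)$, $v\in U$, $\varepsilon>0$, and let $X$ be a random point of $\mathbb R^n$. There is an $\varepsilon$-modification $J$ of $J_0$, equal to $J_0$ for $|t-\tau|\ge\varepsilon$, such that $\mathbb P(\sigma_J(\tau,X)=-v)\ge1-\varepsilon$.*

*Proof.* We may assume $\varepsilon<\min\{1,T-\tau\}$. Since $b\ne0$, Fubini's theorem gives $\xi\in\mathbb R^n$ with $\xi^\top b(\tau,X)\ne0$ almost surely. Choose a compact set $Z\subset\{t=\tau,\ \xi^\top b\neq0\}$ containing $(\tau,X)$ with probability at least $1-\varepsilon/3$. Let $\Omega\subset\{|t-\tau|<\varepsilon\}$ be a bounded open neighborhood of $Z$ with $\xi^\top b\ne0$ on $\bar\Omega$. Define

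$$
A:=-\frac{v+\sigma_{J_0}}{\xi^\top b},\qquad F(z,\theta):=m_v\big(\sigma_{J_0}+\theta A\,\xi^\top b\big)-m_v(\sigma_{J_0})-\theta A\,\xi^\top(a+bv).
$$

Apply Lemma 1 with $K=Z\times\{0\}$, $O_0=\Omega\times(-\frac14,\frac14)$ and $\eta\le\varepsilon/3$. Regard $w$ as a function of $Y\in\mathbb R$ that vanishes for $|Y|\ge\frac14$. For $\rho>0$ and $s_*\in\mathbb T$, put

$$
J'(z):=J_0(z)+\rho\,w\big(z,\ (t-\tau)/\rho,\ \xi^\top x/\rho+s_*\big).
$$

Uniformly in $z$ and $s_*$,

$$
D_v(J'-J_0)=w_Y+w_s\,\xi^\top(a+bv)+O(\rho),\qquad\sigma_{J'}=\sigma_{J_0}+w_s\,\xi^\top b+O(\rho).
$$

Fix $\rho$ small. By (3) and Lemma 1(i), $J'$ is a $C\eta$-modification of $J_0$, with $C$ independent of $\eta$. By Lemma 1(ii), $|\sigma_{J'}+v|\le C\eta$ at those points of $Z$ where $\xi^\top x/\rho+s_*\in S$. Averaging over $s_*$, we find a value for which $(\tau,X)$ is such a point with probability at least $1-2\varepsilon/3$.

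Now apply Lemma 4 (Appendix B) with $d=-v-\sigma_{J'}$, $\beta=\varepsilon/3$, and $\mu$ the law of $(\tau,X)$ restricted to these points. It gives $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|_{C^1}\le C'\eta$ such that $J:=J'+\phi$ satisfies $\sigma_J(\tau,X)=-v$ with probability at least $1-\varepsilon$. The constant $C'$ is independent of $\eta$. By (3), $J$ is therefore an $\varepsilon$-modification when $\eta$ is small. ∎

**Proof of Theorem 2.** Let $\hat x$ be the trajectory from $x_0$ under the inputs $v_0,\dots,v_{N-1}$. Apply Proposition 1 successively with $\tau=t_i$, $v=v_i$ and $X=\hat x(t_i)+\nu_i$. Use a tolerance smaller than $\varepsilon/N$ and smaller than every gap of the clock, so that each modification vanishes near all other sampling times.

With probability at least $1-\varepsilon$, we then have $\pi_J(t_i,\hat x(t_i)+\nu_i)=v_i$ for all $i<N$. On this event, induction on $i$ shows that the sampled trajectory is $\hat x$. ∎

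For a random clock, the sampling times need not lie in any fixed small set. We instead make the *sampled states* lie in a thin set. Lemma 3 (Appendix A) provides a line through every point of a cylinder which, away from that point, lies in one fixed thin set.

**Proof of Theorem 1.** It suffices to treat $|v|<1$ and $\varepsilon<1$. The argument has four parts. Part 1 chooses a coordinate that is conserved under the input $v$. Part 2 modifies the candidate on a thin set. Part 3 constructs a feedback, close to $v$, whose samples fall near this set. Part 4 makes $\pi_J$ agree with that feedback at its samples.

**Part 1 of Proof.** Let $\varphi_t$ be the flow of $\dot x=a+bv$ from time $0$, and set

$$G(t,y):=D\varphi_t(y)^{-1}b(t,\varphi_t(y)).$$

This vector is nonzero and continuous in $(t,y,v)\in[0,T]\times\bar B_R\times U$. By compactness there is $h_0>0$, independent of $v$, such that $\int_t^{t'}G(\tau,y)d\tau\ne0$ whenever $0<t'-t\le h_0$ and $y\in\bar B_R$. By Fubini's theorem there is $\xi\in\mathbb R^n$ such that, almost surely,

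$$
\xi^\top G(t_i,x_0)\ne0,\qquad\xi^\top\int_{t_i}^{t_{i+1}}G(\tau,x_0)d\tau\ne0\qquad\text{for all }i<N.\tag{7}
$$

Define smooth functions of $z=(t,\varphi_t(y))$ by

$$
\psi(z):=\xi^\top y,\qquad\gamma(z):=\xi^\top G(t,y),\qquad\Gamma(z):=\xi^\top\int_0^tG(\tau,y)d\tau.
$$

Then $D_v\psi=0$ and $b^\top\nabla_x\psi=\gamma$. Along a trajectory with input $u$, it follows that

$$
\frac{d}{dt}\psi(t,x(t))=(u(t)-v)\,\gamma(t,x(t)).\tag{8}
$$

Put $z_i:=(t_i,\varphi_{t_i}(x_0))$ and $\Gamma_i:=\Gamma(z_i)$. For $\kappa\in(0,1)$, let $Z$ be the compact set of points $z=(t,\varphi_t(y))$ with $\kappa\le t\le T-\kappa$, $|y|\le R$ and $|\gamma(z)|\ge\kappa$. By (7), we can fix $\kappa$ so small that the following event $\mathcal A$ has probability at least $1-\varepsilon/5$:

- $N\le1/\kappa$;
- all $|\Gamma_i|\le1/\kappa$ and all $|\Gamma_{i+1}-\Gamma_i|\ge\kappa$;
- $z_i\in Z$ for $1\le i<N$.

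Let $\Omega$ be a bounded open neighborhood of $Z$ with closure in $\{0<t<T,\ \gamma\ne0\}$. Let $\Omega'\subset\{t<T\}$ be a bounded open set, with $b\neq0$ on its closure, which contains every point $(t,x)$ with $0\le t<T$ that is reachable from $\bar B_R$. By Proposition 1, there is an $(\varepsilon/5)$-modification $J_1$ of $J_0$ with

$$
\mathbb P\big(\sigma_{J_1}(0,x_0)=-v\big)\ge1-\varepsilon/5.\tag{9}
$$

We will choose a small $\eta\le\kappa\varepsilon/5$ and then a much smaller $\rho$. Constants $C$ are independent of both. Constants in $O(\rho)$ may depend on $\eta$, but not on $\rho$, on the outcome in $\mathcal A$, or on the phases $Y_*,s_*$ introduced below.

**Part 2 of Proof.** Let $\omega$ and $\mathcal N$ be given by Lemma 3 for this $\kappa$. The set

$$K:=\{(z,Y)\in Z\times\mathbb T:(\Gamma(z),Y)\in\mathcal N\}$$

is thin. Since $|v|<1$, the function $\tilde m(\sigma):=\operatorname{sign}(\sigma+v)\,m_v(\sigma)$ is a homeomorphism of $\mathbb R$. Define continuous functions $A$ and $F$, for $z\in\Omega$ and $\theta\le1$, by

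$$
A:=-m_v(\sigma_{J_1}),\qquad\tilde m\big(\sigma_{J_1}+\gamma F(z,\theta)\big)=(1-\theta)\,\tilde m(\sigma_{J_1}).
$$

Then $F(z,0)=0$, and

$$
m_v\big(\sigma_{J_1}+\gamma F(z,\theta)\big)-m_v(\sigma_{J_1})=\theta A,\qquad\sigma_{J_1}+\gamma F(z,1)=-v.\tag{10}
$$

Let $w,O,S$ be given by Lemma 1 with $O_0=\Omega\times\mathbb T$. For phases $Y_*,s_*\in\mathbb T$, put

$$
J_2(z):=J_1(z)+\rho\,w\big(z,\ \psi(z)/\rho+Y_*,\ t/\rho+s_*\big).
$$

Because $D_v\psi=0$, we have

$$
D_v(J_2-J_1)=w_s+O(\rho),\qquad\sigma_{J_2}=\sigma_{J_1}+\gamma w_Y+O(\rho).
$$

For small $\rho$, Eqs. (3) and (10) and Lemma 1(i) show that $J_2$ is a $C\eta$-modification of $J_1$. Lemma 1(ii) gives

$$
|\sigma_{J_2}(z)+v|\le C\eta\quad\text{if}\quad\big(z,\psi(z)/\rho+Y_*\big)\in O\ \text{ and }\ t/\rho+s_*\in S.\tag{11}
$$

Moreover, $J_2=J_1$ near $t=0$.

**Part 3 of Proof.** Let $Y_0$ be uniform on $\mathbb T$ and independent of the clock and $x_0$. On $\mathcal A$, define

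$$
Y_{i+1}:=Y_i+(\Gamma_{i+1}-\Gamma_i)\,\omega(\Gamma_i,Y_i).\tag{12}
$$

By Lemma 3, $(z_i,Y_i)\in K$ for $1\le i<N$. Choose $l>0$ so that $O$ contains the closed $2l$-neighborhood of $K$.

We next replace $\omega$ by a smooth function. The expected number of points $(\Gamma_i,Y_i)$, $i<N$, lying in a given set, counted on $\mathcal A$, defines a finite measure. By Lusin's theorem for this measure, some continuous compactly supported function on $\mathbb R\times\mathbb T$ agrees with $\omega$ at all these points, except on an event $\mathcal F\subset\mathcal A$ of probability at most $\varepsilon/5$.

Approximate this function uniformly by a smooth compactly supported $\tilde\omega$. Let $\tilde Y_i$ solve (12) with $\tilde\omega$ in place of $\omega$ and $\tilde Y_0=Y_0$. There are at most $1/\kappa$ steps. By uniform continuity, a sufficiently close approximation therefore gives $\operatorname{dist}(\tilde Y_i,Y_i)\le l$ for all $i<N$ on $\mathcal A\setminus\mathcal F$. The function $\tilde\omega$ does not depend on $\rho$.

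Now consider the feedback

$$
\hat\pi(z):=v+\rho\,\tilde\omega\big(\Gamma(z),\ \psi(z)/\rho+Y_*\big).
$$

For small $\rho$ it takes values in $U$ and satisfies $|\hat\pi-v|\le\varepsilon$. Let $\hat x$ be its sampled trajectory, and put $\hat z_i:=(t_i,\hat x(t_i))$ and $\hat Y_i:=\psi(\hat z_i)/\rho+Y_*$. Gronwall's inequality gives $\hat x(t)=\varphi_t(x_0)+O(\rho)$. Integrating (8) over one sampling interval then yields

$$
\hat Y_{i+1}=\hat Y_i+(\Gamma_{i+1}-\Gamma_i)\,\tilde\omega(\Gamma_i,\hat Y_i)+O(\rho).
$$

For the moment, let $Y_*$ and $s_*$ be uniform, independent of each other and of the clock and $x_0$. For every $\rho$, the variable $\hat Y_0$ is then uniform and independent of the clock and $x_0$, so it can serve as $Y_0$. Since $\tilde\omega$ is Lipschitz, $\hat Y_i=\tilde Y_i+O(\rho)$ on $\mathcal A$. Hence, for small $\rho$,

$$
(\hat z_i,\hat Y_i)\in O\quad\text{for }1\le i<N\text{ on }\mathcal A\setminus\mathcal F.
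$$

The probability that $\mathcal A$ occurs and some $t_i/\rho+s_*$, $1\le i<N$, lies outside $S$ is at most $\eta/\kappa\le\varepsilon/5$.

Fix $\rho$ small enough for all of the above, with $\rho\|\tilde\omega\|_\infty\le\eta$. Use (9) for $i=0$ and (11) for $i\ge1$. We find that the event

$$
\mathcal B:=\mathcal A\cap\big\{|\sigma_{J_2}(\hat z_i)+\hat\pi(\hat z_i)|\le C\eta\ \text{ for all }i<N\big\}
$$

has probability at least $1-4\varepsilon/5$. By Fubini's theorem, the same bound holds for some deterministic pair $Y_*,s_*$, which we now fix.

**Part 4 of Proof.** Let $\mu(Q)$ be the expected number of points $\hat z_i$, $i<N$, lying in $Q$, counted on $\mathcal B$. This measure has mass at most $1/\kappa$. Apply Lemma 4 on $\Omega'$ with $d=-\hat\pi-\sigma_{J_2}$ and $\beta=\kappa\varepsilon/5$. It gives $\phi\in C_c^\infty(\Omega')$ with $\|\phi\|_{C^1}\le C\eta$ such that $J:=J_2+\phi$ satisfies

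$$\mu(\sigma_J\ne-\hat\pi)\le\varepsilon/5.$$

Thus, with probability at least $1-\varepsilon$, we have $\pi_J(\hat z_i)=\hat\pi(\hat z_i)$ for all $i<N$. On this event, induction on $i$ shows that the sampled trajectory of $J$ is $\hat x$, so $|u_J-v|\le\varepsilon$ throughout.

Finally, by (3), $J$ is an $(\varepsilon/5+C\eta)$-modification of $J_0$. Choosing $\eta$ small enough at the outset completes the proof. ∎

## IV. Interpretation: Which Guarantees Survive Sampling

In this section the OCP is regular and $V^*\in C^2$. Then $\pi^*:=\operatorname{sat}(-b^\top\nabla_xV^*)$ is a locally Lipschitz optimal controller. We write $\Delta:=|\pi_J-\pi^*|$ for the feedback error.

The next lemma explains why thin sets had to appear above. A candidate with small residual gives nearly the right input outside a set of small volume.

**Lemma 2.** *Suppose the OCP is regular and $V^*\in C^2$. For every $R'>0$ there is $C$ such that every candidate satisfies*

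$$\int_0^T\!\!\int_{B_{R'}}\Delta^2\,dx\,dt\le C\,\delta(J).$$

*Proof.* Strong convexity of $H$ in $u$ gives

$$\partial_tJ+H(z,\pi^*,\nabla_xJ)\ge E_J+\tfrac12\Delta^2.$$

Integrating along the optimal trajectory $x^*$ from $(0,y)$, we obtain

$$
\frac12\int_0^T\Delta(t,x^*(t))^2dt\le V^*(0,y)-J(0,y)+\tfrac12\delta(J).
$$

Integrating $E_J$ along the continuous closed loop of $\pi_J$ gives $V^*(0,y)\le J(0,y)+\frac12\delta(J)$. Hence $\int_0^T\Delta(t,x^*(t))^2dt\le2\delta(J)$ for every $y$.

The optimal flow is bi-Lipschitz on bounded sets, uniformly in $t$, and its trajectories from a fixed large ball cover $[0,T]\times B_{R'}$. Integrating over $y$ in that ball and changing variables proves the claim. ∎

**Theorem 3.** *Suppose the OCP is regular, $V^*\in C^2$ and $R>0$. There is $C$ such that the following hold for every candidate $J$, every random $x_0\in\bar B_R$, every clock of mesh at most $h$, and all measurement errors with $|\nu_i|\le r\le1$.*

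*(a) Almost surely,*

$$L(u_J,x_0)\le C\big(h+r+\|J-V^*\|_{W^{1,\infty}}\big).$$

*(b) Suppose also that $r>0$ and that the $\nu_i$ are uniform on $B_r$, independent of each other and of the clock and $x_0$. Suppose that the expected number of times $t_1,\dots,t_{N-1}$ in any interval $I$ is at most $\lambda|I|$. Then*

$$\mathbb E\,L(u_J,x_0)\le C\Big(h+r+\sqrt{\lambda h\,r^{-n}\,\delta(J)}\Big).$$

*Proof.* All states and measured states lie in a fixed ball $B_{R'}$. By the HJB equation,

$$
L(u_J,x_0)=\int_0^T\big[H(z,u_J,\nabla_xV^*)-H(z,\pi^*,\nabla_xV^*)\big]dt\le C\int_0^T|u_J(t)-\pi^*(t,x(t))|\,dt.
$$

Since $\pi^*$ is Lipschitz on $[0,T]\times B_{R'}$,

$$
L(u_J,x_0)\le C(h+r)+C\sum_{i<N}(t_{i+1}-t_i)\Delta_i,\qquad\Delta_i:=\Delta(t_i,x(t_i)+\nu_i).
$$

Part (a) follows from $\Delta\le C|\nabla_x(J-V^*)|$ on this cylinder.

For (b), the term with $i=0$ is at most $2h$. By the Cauchy-Schwarz inequality, the other terms sum to at most $\big(Th\sum_{1\le i<N}\Delta_i^2\big)^{1/2}$. Conditionally on the clock, $x_0$ and the earlier errors, $\nu_i$ is uniform. Therefore

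$$
\mathbb E\sum_{1\le i<N}\Delta_i^2\le\frac1{|B_r|}\,\mathbb E\sum_{1\le i<N}\int_{B_{R'}}\Delta(t_i,x)^2dx\le\frac{\lambda}{|B_r|}\int_0^T\!\!\int_{B_{R'}}\Delta^2\,dx\,dt.
$$

Lemma 2 and Jensen's inequality complete the proof. ∎

A clock of period $h$ with a uniformly random shift, together with the initial sample, has $\lambda=1/h$. If $0<\delta(J)\le1$, the choice $r=\delta(J)^{1/(n+2)}$ then gives an expected loss of at most

$$C\big(h+\delta(J)^{1/(n+2)}\big).$$

We do not claim that this exponent is optimal. However, neither source of randomness can be dropped. Theorem 1 rules out a guarantee without the measurement noise, and Theorem 2 rules out a guarantee without the random shift.

The failure in Theorem 1 also occurs for polynomials. Approximate $J$ in $C^1$ by a polynomial on any compact cylinder containing the reachable set. The residual and terminal mismatch on that cylinder change arbitrarily little. So do the sampled inputs on the event constructed in the proof, because the number of samples there is bounded.

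## V. Examples

**Example 1 (Worst possible loss for every clock).** Let $n=1$, $\dot x=u$ and $\ell=g=0$, so that $V^*=0$. The loss is $\frac12\int_0^Tu^2dt$, whose largest possible value is $T/2$. Here $G\equiv1$, so Theorem 1 needs no restriction on the mesh. Take $J_0=0$ and $v=1$. With exact measurements, for every joint law of a clock and a bounded initial state,

$$
\sup\big\{\mathbb E\,L(u_J,x_0):\ \delta(J)\le\delta\big\}=\frac T2\qquad\text{for every }\delta>0.
$$

Thus, over all candidates, the residual gives no improvement on the trivial bound. This includes Poisson sampling at any rate. It also includes a period drawn uniformly from an interval, together with an independent $x_0$ uniform on $[-1,1]$. A single candidate then fails for 99% of all pairs of period and initial state, so the effect is not a resonance with one sampling rate.

**Example 2 (An explicit candidate).** For the same OCP, a periodic clock $t_i=ih$ and a fixed $x_0$, a bad candidate can be written down. It accumulates small velocities over dyadic time scales, as in [6].

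Let $k\ge1$ and $\tau_j=2^{-j}h$. Let $\chi$ be a cutoff that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$ and has $|\chi'|\le5$. Put

$$
\Phi(s,X):=-\frac2{k^2}\sum_{j=0}^{k-1}\tau_j\,\chi(s/\tau_j)\sin\frac{kX}{2\tau_j}.
$$

Then $|\Phi_X|\le1$ and $\Phi_X(0,0)=-1$. Summing a geometric series gives $|s\Phi_{XX}|\le\frac12$. At most one $\chi'(s/\tau_j)$ is nonzero, so $|\Phi_s|\le10/k^2$.

The map $X\mapsto x=X-s\Phi_X$ is thus a diffeomorphism. The function $W(s,x):=\Phi-\frac s2\Phi_X^2$ satisfies

$$W_x=\Phi_X,\qquad W_s-\tfrac12W_x^2=\Phi_s,$$

and vanishes for $|s|\ge h/2$. Define

$$J(t,x):=\sum_{i<N}W(t-t_i,\ x-x_0-t_i).$$

This candidate has $\delta(J)\le20T/k^2$ and $|J_{xx}|\le2^k/h$. Its sampled input from $x_0$ is identically $1$, so its sampled loss is exactly $T/2$.

## VI. Conclusion

The two performance bounds of [1] behave differently under sample-and-hold control. For regular single-input problems with a $C^2$ value function, the $W^{1,\infty}$ bound persists with an additional term of order $h$. The residual bound has no such extension that is uniform over candidates: for the scalar integrator, an arbitrarily small residual is compatible with nearly the worst possible loss under every clock. A residual guarantee returns when both the sampling times and the measured states are suitably randomized.

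Our construction places no bound on the derivatives of the candidate. We leave open whether random sampling can be defeated under a fixed Lipschitz bound on $J$, and whether Theorem 1 extends to several inputs.

## Appendix A: A Periodic Nikodym Set

The following is a variant of the classical construction in [7], [8]. We include a proof because we need a Borel choice of lines and need every section to be null.

**Lemma 3.** *Let $\kappa\in(0,1)$ and $I_\kappa:=[-1/\kappa,1/\kappa]$. There are a bounded Borel function $\omega:I_\kappa\times\mathbb T\to\mathbb R$ and a thin set $\mathcal N\subset I_\kappa\times\mathbb T$ such that*

$$\big(\tau',\ Y+(\tau'-\tau)\,\omega(\tau,Y)\big)\in\mathcal N$$

*for all $Y\in\mathbb T$ and all $\tau,\tau'\in I_\kappa$ with $|\tau'-\tau|\ge\kappa$.*

*Proof.* Cover $I_\kappa$ by finitely many closed subintervals of length at most $\kappa/2$. A finite union of thin sets is thin, so it suffices to treat $\tau$ in one such interval $I$. Then $\tau'$ lies in

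$$I':=\{\tau'\in I_\kappa:\operatorname{dist}(\tau',I)\ge\kappa/2\},$$

which has at most two components.

For $(p,q)\in\mathbb R^2$, put $P_\tau(p,q):=p+q\tau$. Say that a set $\mathcal S\subset\mathbb R^2$ *covers* if $P_\tau\mathcal S\supset[0,1]$ for all $\tau\in I$. A *$\tau$-segment* is a closed segment parallel to $(-\tau,1)$, and its *height* is the length of its projection on the $q$-axis. The map $P_{\tau'}$ sends a $\tau$-segment of height $l$ onto an interval of length $l|\tau'-\tau|$, centered at the image of its midpoint.

*Claim.* Suppose that a bounded open set $O$ covers, that $[\alpha,\beta]$ is a component of $I'$, and that $\eta>0$. Then some open set $O'$ covers and satisfies $\bar O'\subset O$ and $|P_{\tau'}\bar O'|\le\eta$ for all $\tau'\in[\alpha,\beta]$.

By reflection, assume that $[\alpha,\beta]$ lies to the right of $I$. For each $(\tau,Y)\in I\times[0,1]$, take an $\alpha$-segment in $O$ centered at a point of $P_\tau^{-1}(Y)$. Since $\tau\ne\alpha$, this segment also meets $P_{\tilde\tau}^{-1}(\tilde Y)$ for all nearby $(\tilde\tau,\tilde Y)$. By compactness, a finite union $\mathcal S_0\subset O$ of such segments covers. Let $l$ be their total height. Choose $\alpha=\tau_0\le\dots\le\tau_k=\beta$ with steps at most $\eta/(2l)$, and put $O_{-1}:=O$.

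Suppose that $\mathcal S_j\subset O_{j-1}$ covers and is a finite union of $\tau_j$-segments of total height $l$. For $|\tau'-\tau_j|\le\eta/(2l)$ we have $|P_{\tau'}\mathcal S_j|\le\eta/2$. There are finitely many segments, so a small open neighborhood $O_j$ of $\mathcal S_j$ satisfies $\bar O_j\subset O_{j-1}$ and $|P_{\tau'}\bar O_j|\le\eta$ for all these $\tau'$.

If $j<k$, cut the segments into short pieces, and replace each piece by the $\tau_{j+1}$-segment with the same midpoint and height. When the pieces are short enough, the resulting set $\mathcal S_{j+1}$ lies in $O_j$. It still covers, because $|\tau-\tau_{j+1}|\ge|\tau-\tau_j|$ for $\tau\in I$. The set $O':=O_k$ proves the claim.

Start from an open disc containing $[0,1]\times\{0\}$. Apply the claim repeatedly, alternating between the components of $I'$, with $\eta\to0$. The closures decrease to a compact set $\mathcal S$, which covers by compactness and has $|P_{\tau'}\mathcal S|=0$ for every $\tau'\in I'$. For $\tau\in I$ and $Y\in[0,1)$, set

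$$
\omega(\tau,Y):=\min\{q:(Y-q\tau,q)\in\mathcal S\}.
$$

This function is bounded and lower semicontinuous on $I\times[0,1)$, hence Borel. The set

$$\mathcal N:=\{(\tau',\,p+q\tau'\bmod1):\tau'\in I',\ (p,q)\in\mathcal S\}$$

is thin and has the required property. ∎

## Appendix B: An Exact Correction on Most of a Measure

The last lemma adapts the cube construction of [12] to a single directional derivative.

**Lemma 4.** *Let $\Omega\subset\mathbb R^{1+n}$ be bounded and open with $b\ne0$ on $\bar\Omega$, and let $\beta\in(0,1)$. There is a constant $C$, depending only on $\Omega$, $b$ and $\beta$, with the following property. Let $d$ be smooth, let $\eta>0$, and let $\mu$ be a finite Borel measure concentrated on $\{z\in\Omega:|d(z)|\le\eta\}$. Then there is $\phi\in C_c^\infty(\Omega)$ with*

$$\|\phi\|_{C^1}\le C\eta,\qquad\mu\big(b^\top\nabla_x\phi\ne d\big)\le\beta\,\mu(\Omega).$$

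*Proof.* Choose a compact set $Z\subset\Omega\cap\{|d|\le\eta\}$ carrying all but a fraction $\beta/2$ of $\mu$. Tile $\mathbb R^{1+n}$ by cubes of side $l\le1$. Call the concentric cube of relative volume $1-\beta/2$ the *core* of a tile. By averaging over translations, we can place the tiling so that the cores carry all but a fraction $\beta/2$ of $\mu$.

For small $l$, every tile $Q$ meeting $Z$ lies in $\Omega$. Let $z_Q$ be its center. The method of characteristics gives a smooth solution of $b^\top\nabla_x\phi_Q=d$ that vanishes on the hyperplane through $z_Q$ normal to $(0,b(z_Q))$. By compactness, this solution exists on a ball of fixed radius about $z_Q$, and its second derivatives there are bounded independently of $Q$ and $l$. Its space-time gradient at $z_Q$ is $(0,d\,b/|b|^2)$. For sufficiently small $l$, we therefore have on $Q$

$$
|\nabla\phi_Q|\le\frac{2\eta}{\min_{\bar\Omega}|b|},\qquad|\phi_Q|\le Cl\eta.
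$$

Let $\chi_Q$ be a cutoff supported in the interior of $Q$, equal to $1$ near its core, with $|\nabla\chi_Q|\le C/l$. The function $\phi:=\sum_Q\chi_Q\phi_Q$ satisfies $\|\phi\|_{C^1}\le C\eta$. It solves $b^\top\nabla_x\phi=d$ at every point of $Z$ that lies in a core. ∎
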